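# Payoff floors and the exploitation of selfish optimization in iterated games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in the iterated prisoner's dilemma can always secure the mutual defection payoff, $P$, which limits what even an extortionate strategy can take from a rational co-player. Mirani and McAvoy observed that a co-player who learns by gradient ascent can stop at a local optimum, where part of its strategy is never used. We ask what an opponent gains by training this unused part before settling on a fixed strategy. When both players remember $n$ rounds, we prove that the learner can be made to accept permanently any payoff strictly between $(nS+P)/(n+1)$ and $P$, where $S$ is the sucker's payoff, and that the lower limit cannot be improved. We also determine the supremum of the opponent's payoff in every prisoner's dilemma. With memory one, two changes of strategy suffice, and the opponent need not observe the learner. The construction also yields fixed strategies that are robust in every prisoner's dilemma, including those in which zero-determinant strategies are not. Implementation errors protect the learner against an opponent who settles, but not against one who repeats the training periodically.

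## 1 Introduction

The iterated prisoner's dilemma (IPD) is the standard model of how the prospect of meeting again shapes behavior [1]. In each round, two players choose to cooperate ($C$) or defect ($D$). Two cooperators each receive $R$, two defectors each receive $P$, and a lone defector receives $T$ while its co-player receives $S$, where $T>R>P>S$. Since defection pays at least $P$ against anything, no rational player accepts less in the long run.

Press and Dyson [2] showed how much one player can dictate within this limit. Their zero-determinant (ZD) strategies enforce linear relations between the payoffs, and the extortionate ones leave a best-responding co-player barely more than $P$. Later work enlarged the class of enforceable constraints [3, 4]. Whether an adapting co-player actually finds its best response is a separate matter. Chen and Zinger [5] proved that it does against ZD strategies of positive slope when $2P<S+T<2R$. Related results cover discounted games [6] and fixed "unbending" strategies [7].

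Mirani and McAvoy [8] showed that this robustness fails for other games and other strategies. Their gradient learner often stops at repeated cooperation or repeated defection. At such a point, two of its four strategy components are never used, and they keep whatever values they had when learning stopped.

These frozen components have no effect on the current payoffs. However, they determine how the learner values a small change in its behavior, and they are set by the opponents it has already faced. This suggests a question. If a player may first train the learner, and only then commit to a strategy, how little can the learner be made to accept?

Profiting from a change of strategy is a familiar idea in work on no-regret learners [9–11], but such a learner still secures its maximin payoff on average. Closer to our setting is opponent shaping [12], where numerically trained agents that keep observing and adapting have been reported to outperform extortion against gradient learners [13]. It is also well known that guarantees for policy gradient methods depend on states being visited [14, 15]. We know of no earlier result that determines how far the failure of this condition can be exploited in an iterated game.

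In this paper, we answer the question exactly, for every prisoner's dilemma and every common memory length. We first give the lowest payoff to which the learner can be led and the highest payoff its opponent can obtain. For memory one, we then construct explicit strategies that work from every initial condition, both with and without changes of strategy. Finally, we consider implementation errors.

## 2 Model and summary of previous results

Player $Y$ is the learner and player $X$ is its opponent. We number the outcomes of a round as follows.

| Outcome | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Actions of $(Y,X)$ | $(C,C)$ | $(C,D)$ | $(D,C)$ | $(D,D)$ |
| Payoffs to $(Y,X)$ | $(R,R)$ | $(S,T)$ | $(T,S)$ | $(P,P)$ |

A *state*, $s$, lists the last $n\geqslant1$ outcomes. We write $u_s$ for $Y$'s payoff in the most recent round, and $x_s,y_s\in\{0,1\}$ for the indicators that $X$ and $Y$ cooperated in that round. Memory-$n$ strategies $\mathbf p$ and $\mathbf q$ give the probabilities $p_s$ and $q_s$ that $X$ and $Y$ cooperate in state $s$. Both are indexed by the same states. Thus, for $n=1$, the customary notation is $(q_{CC},q_{CD},q_{DC},q_{DD})=(q_1,q_2,q_3,q_4)$ and $(p_{CC},p_{CD},p_{DC},p_{DD})=(p_1,p_3,p_2,p_4)$. A strategy is *fully mixed* if all its components lie in $(0,1)$.

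A pair $(\mathbf p,\mathbf q)$ defines a Markov chain on states, with transition matrix $M$. We call the pair *regular* if this chain has a unique stationary distribution, $\nu$. The payoffs $\pi_X$ and $\pi_Y$ are then averages with respect to $\nu$, and a state is *visited* if $\nu_s>0$.

### 2.1 Payoff control with a fixed strategy

Stationarity of $X$'s cooperation rate gives Akin's identity [16],

$$\sum_s\nu_s\,(p_s-x_s)=0. \tag{1}$$

For $P<\kappa<R$ and small $\phi>0$, the strategy $p_s=x_s-\phi(u_s-\kappa)$ is fully mixed, and by Eq. 1 it enforces $\pi_Y=\kappa$. Such a strategy is called an equalizer [2, 17].

Let $\rho=(T-R)/(R-S)$, so that $\rho\leqslant1$ exactly when $S+T\leqslant2R$. All feasible payoffs satisfy

$$\pi_X\leqslant T-\min\{1,\rho\}\,(\pi_Y-S), \tag{2}$$

because each of the four outcomes does. Against a co-player who secures $P$, player $X$ therefore receives at most

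$$V_{\mathrm{fix}}=T-\min\{1,\rho\}\,(P-S).$$

### 2.2 Selfish optimization and its endpoints

As in [8], $Y$ uses projected gradient ascent with a learning rate $\eta>0$:

$$\mathbf q^{k+1}=\mathrm{proj}\left(\mathbf q^k+\eta\,\nabla_{\mathbf q}\pi_Y(\mathbf p^k,\mathbf q^k)\right). \tag{3}$$

Here $\mathbf p^k$ is $X$'s strategy at step $k$, and $\mathrm{proj}$ truncates each component to $[0,1]$. A *run* is a solution of Eq. 3 in which every pair is regular, so that every step is defined. An *endpoint* against $\mathbf p$ is a strategy $\mathbf q$ that forms a regular pair with $\mathbf p$ and is unchanged by Eq. 3.

For $n=1$ and almost every fixed $\mathbf p$, Mirani and McAvoy show that an endpoint is deterministic or has the form $(1,1,q_3,q_4)$ or $(q_1,q_2,0,0)$. They also exhibit suboptimal endpoints against ZD strategies of positive slope, both when $S+T>2R$ and when $S+T<2P$.

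## 3 Methods and results

A *schedule* is a sequence $\mathbf p^0,\mathbf p^1,\dots$ of memory-$n$ strategies that is eventually constant. Once the schedule has settled, $Y$ faces a fixed opponent, sees everything on which that opponent conditions, and has unlimited time to adapt. Define

$$P_n=\frac{nS+P}{n+1},\qquad 
V_n=\begin{cases}T-\min\{1,\rho/2\}\,(P-S)&n=1,\\[4pt] T-\min\{1,\rho\}\,\dfrac{P-S}{n+1}&n\geqslant2.\end{cases}$$

**Theorem 1.** *Consider any prisoner's dilemma, memory length $n\geqslant1$, and learning rate $\eta>0$.*

*(a) In every run under every schedule, $\pi_Y$ converges to a limit of at least $P_n$. At every endpoint, $\pi_X\leqslant V_n$.*

*(b) Let $\mathbf q^0$ be fully mixed. For every $v\in(P_n,P)$, some schedule takes $Y$ in finitely many steps to an endpoint with $\pi_Y=v$. For every $\delta>0$, some schedule takes $Y$ in finitely many steps to an endpoint with $\pi_X>V_n-\delta$.*

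The payoff that selfish optimization secures is therefore $P_n$, which tends to $S$ as the memory grows. Training raises $X$'s optimal payoff above $V_{\mathrm{fix}}$ in every game when $n\geqslant2$. When $n=1$, it does so exactly if $T+2S<3R$. For three games studied in [8], the values are as follows.

| $(R,S,T,P)$ | $P_1$ | $V_{\mathrm{fix}}$ | $V_1$ | $V_2$ |
|---|---|---|---|---|
| $(3,0,5,1)$ | $1/2$ | $13/3$ | $14/3$ | $43/9$ |
| $(2,-1,7,0)$ | $-1/2$ | $6$ | $37/6$ | $20/3$ |
| $(4,0,5,3)$ | $3/2$ | $17/4$ | $37/8$ | $19/4$ |

Part (a) is proved in Appendix A. We now describe the constructions behind part (b), whose proofs are in Appendices B and C.

### 3.1 When $X$ never changes her strategy

Let $n=1$. We use two modifications of an equalizer. The *wage strategy* is

$$p_s=x_s-\phi\,(u_s-\kappa-\theta y_s),\qquad P<\kappa<\kappa+\theta<R. \tag{4}$$

By Eq. 1, it enforces $\pi_Y=\kappa+\theta c$, where $c$ is $Y$'s cooperation rate. Enforcing expectations of this kind is a known device [4]. The property we need is that gradient ascent against this strategy never lowers any component of $\mathbf q$, whatever the value of $S+T$.

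The *priming strategy* is an equalizer whose scale depends on $Y$'s last action:

$$p_s=x_s-\phi\,(1+\zeta y_s)(u_s-\kappa),\qquad P<\kappa<R,\quad 0<\zeta<\frac{T-R}{R-\kappa}. \tag{5}$$

It pays $\kappa$ to both repeated cooperation and repeated defection, and neither is an endpoint. Instead, every learner is led to $(0,1,0,1)$, which plays the opposite of $X$'s last action.

**Theorem 2.** *Let $n=1$, and let $\phi$ be sufficiently small. For every $\eta>0$, there is a number $N$ such that, from every $\mathbf q^0\neq(1,1,0,0)$ and within $N$ steps,*

*(a) the wage strategy takes $Y$ to an endpoint $(1,1,q_3,q_4)$, without any component decreasing;*

*(b) the priming strategy takes $Y$ to the endpoint $(0,1,0,1)$.*

*In both cases, the endpoint is a global maximum of $\pi_Y$. In every prisoner's dilemma, one of these two families gives $X$ payoffs arbitrarily close to $V_{\mathrm{fix}}$. No fixed strategy guarantees more than $V_{\mathrm{fix}}$ from all fully mixed initial strategies.*

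The excluded strategy, "repeat," never forms a regular pair. Theorem 2 shows that the failures of robustness found in [8] can be avoided at no cost to $X$, provided she looks beyond ZD strategies.

### 3.2 When $X$ changes her strategy twice

For any $n$ and $v\in(P_n,P)$, the *holding strategy* is

$$p_s=\begin{cases}x_s-\phi\,(u_s-v)&\text{if $Y$ cooperated in all $n$ rounds of $s$},\\0&\text{otherwise.}\end{cases} \tag{6}$$

While $X$ is defecting, each round offers a cooperator a small chance of a long spell of mutual cooperation. This chance is worth $v-S$. An isolated defection gains $P-S$, but it forfeits $n+1$ chances: the current one and the next $n$. It is therefore unprofitable when $v>P_n$ and $\phi$ is small.

Sustained defection would be profitable, since the $n$-round penalty would be paid only once. A learner that has been trained to resume cooperating immediately cannot detect this from its gradient.

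For $n=1$, the relevant component is $q_4=q_{DD}$. Priming sets it to $1$, and the wage strategy then brings $Y$ to repeated cooperation while leaving it there.

**Theorem 3.** *Let $n=1$ and $(S+P)/2<v<P$, and let $\phi$ be sufficiently small in each of Eqs. 4–6. Suppose $X$ uses the priming strategy for at least $N$ steps, then the wage strategy for at least $N$ steps, and then the holding strategy forever. From every $\mathbf q^0\neq(1,1,0,0)$, the learner ends at a local maximum of its payoff, with*

$$\pi_Y=v,\qquad \pi_X=T-\rho\,(v-S). \tag{7}$$

This schedule uses no information about $Y$'s strategy, and only its durations depend on $\eta$. As an example, take $(R,S,T,P)=(3,0,5,1)$. In the customary order $(p_{CC},p_{CD},p_{DC},p_{DD})$, player $X$ may use

$$(0.9,\,0.85,\,0.2,\,0.05),\quad\text{then}\quad(0.95,\,0.65,\,0.25,\,0.05),\quad\text{then}\quad(0.88,\,0,\,0.03,\,0).$$

The parameters are $(\kappa,\zeta,\phi)=(2,1,0.05)$, $(\kappa,\theta,\phi)=(1.5,1,0.1)$, and $(v,\phi)=(0.6,0.05)$. Every learner ends with $0.6$, although defecting would give it $1$. Player $X$ receives $4.6$, whereas no extortionate strategy gives her more than $13/3$.

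### 3.3 When the players have longer memories

For $n\geqslant2$, our schedules depend on $\mathbf q^0$ and $\eta$. Near an equalizer, $X$ can make the gradient point almost exactly along any coordinate axis, which lets her steer $Y$ close to any strategy. The method of prescribing continuation values and then solving for the strategy is familiar from belief-free equilibria [18].

When $\rho\leqslant1$, she finishes with the holding strategy. When $\rho>1$, it is cheaper to reward $Y$ with outcome 3 than with mutual cooperation. Two rounds of memory are enough to distinguish these permitted defections from the ones to be punished. One round is not, which is why $V_1$ has a different form.

### 3.4 A variation on the model: trembling hands

Following [8], suppose that $Y$ errs with probability $\varepsilon\in(0,1/2)$, so that it climbs $\pi_Y(\mathbf p,\tilde{\mathbf q})$ with $\tilde q_s=\varepsilon+(1-2\varepsilon)q_s$.

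**Theorem 4.** *(a) With errors, in every run under every schedule, $\pi_Y$ converges to the largest value attainable against $X$'s final strategy. This value is at least $P-\varepsilon(P-S)$.*

*(b) In the setting of Theorem 3, let $\delta>0$. There are a periodic sequence of the three strategies and an $\varepsilon_0>0$ such that, for all $0<\varepsilon<\varepsilon_0$ and all $\mathbf q^0$, the average payoffs over every period are within $\delta$ of those in Eq. 7.*

Part (a) answers a question left open in [8], although its proof is the standard one for policy gradients [14, 15]. Part (b) shows that this protection depends on the opponent eventually staying fixed.

## 4 Discussion

Payoff control is usually analyzed under the assumption that the co-player will not accept less than $P$. For a gradient learner, the correct limit is $(nS+P)/(n+1)$. The loss does not come from bad information, since the learner has exact gradients and the same memory as its opponent. It arises because the learner evaluates each deviation using its own untested continuation, and the opponent has chosen that continuation.

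The local optima identified by Mirani and McAvoy thus play two roles. A player who regards them as an obstacle can remove them in every prisoner's dilemma by using Eq. 4 or Eq. 5. A player who can change her strategy can use them instead. In the usual case $S+T\leqslant2R$, doing so divides her shortfall from $T$ by $n+1$.

Three questions remain open. We do not know whether a single schedule can work for all initial strategies when $n\geqslant2$. We have not determined what $X$ can guarantee with exactly one change of strategy. Finally, Theorem 1(a) does not bound time averages against an opponent who never settles and changes faster than the learner converges.

## Appendix A. Advantages and the limits of exploitation

Write $so$ for the state that follows $s$ when the next outcome is $o$. For a regular pair, the equations

$$h_s+g=u_s+\sum_{s'}M_{ss'}h_{s'} \tag{A.1}$$

have a solution, in which $g=\pi_Y$ and $h$ is unique up to an additive constant [19, Chapter 8]. Once one value of $h$ is fixed, the system is nonsingular. Hence nearby pairs are regular, and $g$, $h$, and $\nu$ vary smoothly. The *advantage* of cooperating in state $s$ is

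$$A_s=p_s\,(h_{s1}-h_{s3})+(1-p_s)(h_{s2}-h_{s4}).$$

The following facts are standard [19, 20].

**Lemma 1.** *Let $(\mathbf p,\mathbf q)$ be regular, and let $\nu'$ be any stationary distribution of any pair $(\mathbf p,\mathbf q')$. Then*

$$\langle\nu',u\rangle-\pi_Y(\mathbf p,\mathbf q)=\sum_s\nu'_s\,(q'_s-q_s)\,A_s. \tag{A.2}$$

*Consequently:*

*(i) $\partial\pi_Y/\partial q_s=\nu_sA_s$.*

*(ii) While $\mathbf p$ is fixed, $\pi_Y$ never decreases along a run.*

*(iii) If $\mathbf q$ is an endpoint and $\nu'$ is supported on its visited states, then $\langle\nu',u\rangle\leqslant\pi_Y(\mathbf p,\mathbf q)$.*

*Proof.* If $M'$ is the matrix of $(\mathbf p,\mathbf q')$, then $(M'h)_s=h_s+g-u_s+(q'_s-q_s)A_s$. Averaging over $\nu'$ gives Eq. A.2, and letting $\mathbf q'\to\mathbf q$ gives (i). By (i), a step of Eq. 3 makes every term of the sum nonnegative, which gives (ii). At an endpoint, $(q'_s-q_s)A_s\leqslant0$ for every visited $s$ and every $q'_s\in[0,1]$, which gives (iii). ∎

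Call a regular pair a *trap* if, in each visited state, either $q_s=1$ and $A_s>0$, or $q_s=0$ and $A_s<0$.

**Lemma 2.** *If $(\mathbf p,\mathbf q)$ is a trap, then $\mathbf q$ is an endpoint and a local maximum of $\pi_Y$. One step takes any strategy sufficiently close to $\mathbf q$ to a trap with the same payoffs.*

*Proof.* That $\mathbf q$ is an endpoint follows from Lemma 1(i). For $\mathbf q'$ near $\mathbf q$, let $d$ be the sum of $|q'_s-q_s|$ over visited states. If $d=0$, then $\nu'=\nu$, so in general $\nu'=\nu+O(d)$. The visited states contribute at most $-kd$ to Eq. A.2, for some $k>0$, and the other states contribute $O(d\,\|\mathbf q'-\mathbf q\|)$. Thus $\mathbf q$ is a local maximum.

As $\mathbf q'\to\mathbf q$, the gradient components at visited states stay bounded away from zero, and the others tend to zero. One step from $\mathbf q'$ therefore gives a strategy near $\mathbf q$ with $d=0$. It has the same stationary distribution and, by continuity, the same signs of $A_s$ at visited states. ∎

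**Proof of Theorem 1(a).** Let $z=22\cdots2$ be the state in which $Y$ has received $S$ in all $n$ rounds. Suppose that a regular pair has $g=\pi_Y<P_n$. In every state other than $z$, the mean of $Y$'s last $n$ payoffs is at least $S+(P-S)/n$. Hence $g\geqslant S+(1-\nu_z)(P-S)/n$, which implies $\nu_z>1/(n+1)$.

Obtain $\mathbf q'$ from $\mathbf q$ by setting $q'_z=0$. Under $\mathbf q'$, outcome 2 never occurs $n+1$ times in a row, so $\langle\nu',u\rangle\geqslant P_n$. Eq. A.2 gives $P_n-g\leqslant-\nu'_zq_zA_z$. It follows that $q_z>0$ and

$$\frac{\partial\pi_Y}{\partial q_z}=\nu_zA_z\leqslant-\frac{P_n-g}{n+1}.$$

After the schedule has settled, $\pi_Y$ is nondecreasing and so has a limit. If this limit were below $P_n$, then $q_z$ would fall by at least a fixed amount at every step while remaining positive, which is impossible.

In particular, $\pi_Y\geqslant P_n$ at every endpoint. For $n\geqslant2$, Eq. 2 now gives $\pi_X\leqslant V_n$. For $n=1$, note that $V_1=\max\{V_{\mathrm{fix}},\,T-\rho(P-S)/2\}$, and consider three cases.

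1. *State 3 is not visited.* Outcomes 1, 2, and 4 all satisfy $\pi_X\leqslant T-\rho(\pi_Y-S)$. Since $\pi_Y\geqslant P_1$, we get $\pi_X\leqslant T-\rho(P-S)/2$.

2. *States 3 and 4 are both visited.* Lemma 1(iii), applied to unconditional defection, gives $\pi_Y\geqslant P$. Hence $\pi_X\leqslant V_{\mathrm{fix}}$.

3. *State 3 is visited but state 4 is not.* Some visited state $s$ leads to 3 and never to 4, so $p_s=1$. If $s\in\{1,3\}$, then $Y$ can make $s$ absorbing. Lemma 1(iii) gives $\pi_Y\geqslant u_s>P$, so $\pi_X\leqslant V_{\mathrm{fix}}$. If $s=2$, then outcome 2 never repeats, so $\nu_2\leqslant1/2$ and $\pi_X\leqslant(T+R)/2<T-\rho(P-S)/2$. ∎

## Appendix B. Memory-one strategies and schedules

Let $n=1$. Write $\ell_s=|p_s-x_s|$ and $e_s=|q_s-y_s|$ for the probabilities that $X$ and $Y$ switch actions in state $s$. For small $\phi$, the wage and priming strategies both satisfy

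$$0<\ell_1<\ell_3<\tfrac12,\qquad 0<\ell_4<\ell_2<\tfrac12,$$

so that $p_4<p_2<p_3<p_1$. Put $m=\min_s\ell_s$. Since $\mathbf p$ is fully mixed, every closed class is a union of the sets $\{1,2\}$ and $\{3,4\}$. The pair is therefore regular unless all $e_s$ vanish, that is, unless $\mathbf q=(1,1,0,0)$.

Let $c=\nu_1+\nu_2$ and $f=(e_3+e_4)/(e_1+e_2+e_3+e_4)$. Because $X$ always uses each action with probability at least $m$, we have $\nu_1,\nu_2\geqslant mc$ and $\nu_3,\nu_4\geqslant m(1-c)$. The balance equation $\nu_1e_1+\nu_2e_2=\nu_3e_3+\nu_4e_4$ then gives $c(1-f)\geqslant m(1-c)f$, whence $c\geqslant mf$. Symmetrically, $1-c\geqslant m(1-f)$. Thus

$$\nu_1,\nu_2\geqslant m^2f,\qquad \nu_3,\nu_4\geqslant m^2(1-f). \tag{B.1}$$

Normalize $h_4=0$, and write $h_s=\alpha x_s+\beta y_s+\gamma x_sy_s$. Then $A_s=\beta+\gamma p_s$, and Eq. A.1 becomes

$$u_s-g=(\alpha+\gamma y_s)(x_s-p_s)+(y_s-q_s)A_s. \tag{B.2}$$

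**Proof of Theorem 2.** *The wage strategy.* Here $u_s=\kappa+\theta y_s+(x_s-p_s)/\phi$ and $g=\kappa+\theta c$. With $a=\alpha-1/\phi$, Eq. B.2 reads

$$\begin{aligned}\theta(1-c)&=(a+\gamma)\ell_1+e_1A_1=-(a+\gamma)\ell_2+e_2A_2,\\ \theta c&=-a\ell_3+e_3A_3=a\ell_4+e_4A_4.\end{aligned}$$

Write $t^+=\max\{t,0\}$. If $\gamma\geqslant0$, then $A_4$ is the smallest advantage and $e_2A_2\leqslant A_4^++\gamma\ell_2$. Therefore

$$\theta(1-c)+a\ell_2\leqslant A_4^+,\qquad \theta c-a\ell_4\leqslant A_4^+.$$

Multiplying by $\ell_4$ and $\ell_2$, respectively, and adding gives $A_4^+\geqslant\theta m$. If $\gamma\leqslant0$, then $A_1$ is the smallest advantage and $e_3A_3\leqslant A_1^+-\gamma\ell_3$. Therefore

$$\theta c+(a+\gamma)\ell_3\leqslant A_1^+,\qquad \theta(1-c)-(a+\gamma)\ell_1\leqslant A_1^+,$$

and the same elimination gives $A_1^+\geqslant\theta m$. In both cases, $A_s\geqslant\theta m$ for all $s$, so no component decreases.

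If $f\leqslant1/2$ at some step, then Eq. B.1 shows that $q_4\geqslant b:=\min\{1,\eta\theta m^3/2\}$ at all later steps. Hence $f\geqslant b/4$ at every step but at most one, and $q_3+q_4>0$ after the first step, so the pair stays regular. By Eq. B.1, $q_1$ and $q_2$ rise by fixed amounts until they reach $1$. The result is an endpoint with $c=1$, which is a global maximum.

*The priming strategy.* Here $u_s=\kappa+(1/\phi-\Gamma y_s)(x_s-p_s)$, where $\Gamma=\zeta/(\phi(1+\zeta))$. With $a=\alpha-1/\phi$ and $a'=a+\gamma+\Gamma$, Eq. B.2 reads

$$\begin{aligned}\kappa-g&=a'\ell_1+e_1A_1=-a'\ell_2+e_2A_2,\\ g-\kappa&=-a\ell_3+e_3A_3=a\ell_4+e_4A_4.\end{aligned} \tag{B.3}$$

Define the weights

$$(\mu_1,\mu_2)=\frac{(\ell_2,\ell_1)}{\ell_1+\ell_2},\qquad(\mu_3,\mu_4)=\frac{(\ell_4,\ell_3)}{\ell_3+\ell_4},$$

which lie in $[m,1]$ and do not depend on $\phi$. Adding the four equations with these weights gives $\sum_s\mu_se_sA_s=0$. Since $A_s$ is affine in $p_s$,

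$$A_s=\gamma\,(p_s-\bar p),\qquad \bar p=\frac{\sum_s\mu_se_sp_s}{\sum_s\mu_se_s}\in[p_4,p_1].$$

Solving each line of Eq. B.3 for $a'$ or $a$, and substituting into $\Gamma=a'-a-\gamma$, we obtain $\Gamma=-\gamma B$, where

$$B=1+\frac{e_1(p_1-\bar p)+e_2(\bar p-p_2)}{\ell_1+\ell_2}+\frac{e_3(p_3-\bar p)+e_4(\bar p-p_4)}{\ell_3+\ell_4}.$$

The only terms in the numerators that can be negative are $e_2(\bar p-p_2)\geqslant-\ell_2$ and $e_3(p_3-\bar p)\geqslant-\ell_3$. They cannot both be negative, because $p_2<p_3$. Thus $0<B\leqslant3/m$, and

$$A_s=\frac{\Gamma}{B}\,(\bar p-p_s). \tag{B.4}$$

By the definition of $\bar p$, we have $p_1-\bar p\geqslant(p_1-p_3)mf$ and $\bar p-p_4\geqslant(p_2-p_4)m(1-f)$. Together with Eq. B.1, this gives a constant $k>0$, independent of $\mathbf q$, such that

$$\frac{\partial\pi_Y}{\partial q_1}\leqslant-kf^2,\qquad\frac{\partial\pi_Y}{\partial q_4}\geqslant k(1-f)^2.$$

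So $e_1$ and $e_4$ never decrease, and after one step at least one of them is at least $b':=\min\{1,\eta k/4\}$. In particular, the pair stays regular. If $e_1\geqslant b'$, then $1-f\geqslant b'/4$ from then on, and $e_4$ reaches $1$ in a bounded number of steps. Afterward $f\geqslant1/4$, so $e_1$ does too. The case $e_4\geqslant b'$ is symmetric.

Once $e_1=e_4=1$, all $\nu_s$ are at least $m^2/4$. Moreover, for small $\phi$,

$$\bar p\geqslant\frac{\mu_1p_1}{2}>p_2,\qquad 1-\bar p\geqslant\frac{\mu_4(1-p_4)}{2}>1-p_3.$$

By Eq. B.4, $q_2$ rises and $q_3$ falls by fixed amounts until $\mathbf q=(0,1,0,1)$. Every run climbs to this endpoint, so it is a global maximum by Lemma 1(ii).

*The payoff to $X$.* The wage strategy ends with $\pi_X=T-\rho(\kappa+\theta-S)$, which can be arbitrarily close to $T-\rho(P-S)$. For the priming strategy, Eq. 1 gives

$$\pi_Y=\kappa+\Gamma(\nu_2\ell_2-\nu_1\ell_1)\leqslant\kappa+\zeta(\kappa-S).$$

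Against $(0,1,0,1)$, outcomes 1 and 4 occur only when $X$ has just switched actions, so $\pi_X+\pi_Y=S+T+O(\phi)$. Hence $\pi_X$ can be arbitrarily close to $T-(P-S)$. The larger of these two limits is $V_{\mathrm{fix}}$.

Conversely, the initial strategy $(t,t,t,t)$ earns at least $P-t(P-S)$, and against a fixed strategy its payoff never decreases. Letting $t\to0$ in Eq. 2 shows that $X$ cannot guarantee more than $V_{\mathrm{fix}}$. ∎

**Proof of Theorem 3.** By Theorem 2, the first two phases end at $\mathbf q=(1,1,q_3,1)$ for some $q_3$. Against the holding strategy, this pair is regular and visits states 1 and 2. Eq. A.1 is solved by

$$g=v,\quad h_1=1/\phi,\quad h_2=0,\quad h_4=P-v,\quad h_3=T-v+(1-q_3)h_4.$$

For $s\in\{1,2\}$, we have $A_s=p_s/\phi-h_4-p_s(h_3-h_4)$. Since $h_3-h_4\leqslant T-v$,

$$A_1\geqslant\frac1\phi-(R+P+T-3v),\qquad A_2\geqslant2v-S-P-\phi\,(v-S)(T-v).$$

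Both are positive for small $\phi$, uniformly in $q_3$. The pair is therefore a trap, and Lemma 2 applies. Finally, $\nu_1=(v-S)/(R-S)$, which gives Eq. 7. ∎

**Proof of Theorem 4.** (a) All effective strategies are fully mixed, so against $X$'s final strategy they all form regular pairs with the same visited states. By Eq. A.2, a step strictly increases $\pi_Y$ unless it leaves $\mathbf q$ unchanged. The step is continuous and the payoffs converge, so every accumulation point of the run is a fixed point. As in Lemma 1(iii), a fixed point is optimal among all effective strategies. Intended unconditional defection earns at least $P-\varepsilon(P-S)$.

(b) Let $\varepsilon\leqslant1/4$. The gradient bounds in the proof of Theorem 2 hold at $\tilde{\mathbf q}$. The chain rule multiplies them by $1-2\varepsilon\geqslant1/2$, and each effective switching probability is at least half the intended one. The same counting arguments therefore give an $N$, independent of $\varepsilon$ and $\mathbf q^0$, such that $N$ priming steps set $q_4=1$ and $N$ further wage steps lead into $\mathcal K=\{(1,1,q_3,1):0\leqslant q_3\leqslant1\}$.

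Choose $L$ with $2N(T-S)/(2N+L)<\delta/2$, and complete each period with $L$ holding steps. The set $\mathcal K$ is compact and consists of endpoints when $\varepsilon=0$. Near $\mathcal K\times\{0\}$, the step and the payoffs are continuous in $(\mathbf q,\varepsilon)$. For small $\varepsilon$, the payoffs in all $L$ holding steps are therefore within $\delta/2$ of Eq. 7. This argument applies to every period, whatever the strategy at its start. ∎

## Appendix C. Steering and traps for longer memory

**Lemma 3.** *Let $n\geqslant2$, let $\mathbf q^0$ be fully mixed, and let $U$ be a nonempty open set of fully mixed strategies. Some finite sequence of fully mixed strategies of $X$ takes $Y$ from $\mathbf q^0$ into $U$.*

*Proof.* Fix a fully mixed $\mathbf q$, and take $\kappa$ and $\phi$ as for an equalizer. Given a vector $h$, put $h^C_s=q_sh_{s1}+(1-q_s)h_{s3}$ and $h^D_s=q_sh_{s2}+(1-q_s)h_{s4}$, and define

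$$p_s=\frac{h_s+\kappa-u_s-h^D_s}{h^C_s-h^D_s}. \tag{C.1}$$

When $h_s=x_s/\phi$, this is the equalizer. For all nearby $h$, Eq. C.1 defines a fully mixed strategy that depends smoothly on $h$ and for which $(\kappa,h)$ solves Eq. A.1.

Fix a state $z$, and let $Z$ be the set of four states that share its last $n-1$ outcomes. Let $z'$ be $z$ with $Y$'s most recent action reversed. Since $n\geqslant2$, we have $z'\notin Z$, and both $x_s$ and $u_s$ are constant on $Z$.

Start from $h_s=x_s/\phi$, and add the same small positive number to $h_z$ and $h_{z'}$. The new $h$ still does not depend on $Y$'s most recent action. Hence all advantages vanish, and $h^C_s$ and $h^D_s$ are constant on $Z$. By Eq. C.1, $p_s$ has a common value $\hat p$ on $Z\setminus\{z\}$, while $p_z>\hat p$.

Now add $\tau(1-\hat p)$ to $h_{z1}$ and $-\tau\hat p$ to $h_{z2}$. This changes $\mathbf p$ by $O(\tau)$, and it gives $A_s=\tau(p_s-\hat p)$ on $Z$ and $A_s=0$ elsewhere. By Lemma 1(i), the $z$-component of the gradient is $k\tau+O(\tau^2)$ with $k>0$, and all other components are $O(\tau^2)$.

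Choose $\mathbf q^*\in U$, and let

$$\Phi(\mathbf q)=-\sum_s\left(q^*_s\log q_s+(1-q^*_s)\log(1-q_s)\right).$$

This function is nonnegative, has compact sublevel sets in the open cube, and has $\mathbf q^*$ as its only critical point. At any other fully mixed $\mathbf q$, choose $z$ with $\partial\Phi/\partial q_z\neq0$, and take $\tau$ small and of the opposite sign. The resulting step stays in the open cube and lowers $\Phi$.

By continuity, the same $\mathbf p$ lowers $\Phi$ by at least a fixed amount throughout a neighborhood of $\mathbf q$. Finitely many such neighborhoods cover the compact set $\{\Phi\leqslant\Phi(\mathbf q^0)\}\setminus U$. Thus $X$ can lower $\Phi$ by a uniform amount at each step until $Y$ enters $U$. ∎

**Proof of Theorem 1(b).** For $n=1$, the claims follow from Theorems 2 and 3. Let $n\geqslant2$ and $v\in(P_n,P)$. By Lemmas 2 and 3, the payoffs of any trap can be reached from $\mathbf q^0$ in finitely many steps. It suffices to construct traps with $\pi_Y=v$ in which $\pi_X$ equals $T-\rho(v-S)$, or is arbitrarily close to $T-(v-S)$. Letting $v\to P_n$ then gives $V_n$.

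*First trap.* Let $X$ use the holding strategy, and let $q_s=1$ for all $s$. The pair is regular, and the visited states are those containing only outcomes 1 and 2. On these states, Eq. A.1 is solved by $g=v$ and $h_s=x_s/\phi$.

A defection by $Y$ is followed by $n$ rounds of outcome 2, the last of which restores the visited state $22\cdots2$. Hence, for visited $s$,

$$h_{so}=u_o-v-(n-1)(v-S),\qquad o\in\{3,4\}, \tag{C.2}$$

where $u_3=T$ and $u_4=P$. If $x_s=1$, then $A_s=1/\phi-O(1)$. If $x_s=0$, then $p_s=\phi(v-S)$, and

$$A_s=(n+1)(v-P_n)-\phi\,(v-S)(T-P). \tag{C.3}$$

For small $\phi$, the pair is therefore a trap, with $\pi_Y=v$ and $\pi_X=T-\rho(v-S)$.

*Second trap.* Put $K=T-S$, $H=1/\phi-(R-v)$, $J=K+R+P-2v$, and $\ell=(T-v)/(H-J)$. Consider the following rules, which depend on the last two outcomes. For small $\phi$, all entries for $p_s$ are probabilities.

| Last two outcomes | $p_s$ | $Y$ plays | $h_s$ |
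|---|---|---|---|
| 22 | $\phi(v-S)$ | $C$ | $0$ |
| 21 | $1$ | $D$ | $1/\phi$ |
| 13 or 33 | $1-\ell$ | $D$ | $H$ |
| 34 | $1$ | $C$ | $J$ |
| 41 | $0$ | $C$ | $K+R-v$ |
| 12 | $\phi(K+v-S)$ | $C$ | $K$ |

Play under these rules cycles through a string of 2s, a single 1, a string of 3s, a single 4, and a single 1. Use the rules in every state that can occur in such play. In all other states, let $X$ defect and $Y$ cooperate.

The states of the first kind form a closed class containing $22\cdots2$, and every other state leads into this class within $n$ rounds. The pair is therefore regular. Substitution shows that $g=v$ and the listed values of $h$ solve Eq. A.1 on the visited states.

Any deviation by $Y$ in a visited state produces a pair of outcomes absent from the table. Outcome 2 then repeats until a visited state ending in 12 or 22 is reached. So the value of $h$ after a deviation stays bounded as $\phi\to0$. If the deviation is a defection, then Eq. C.2 holds, because 32 and 42 are also absent from the table. We compare these values with the expected next value of $h$ when $Y$ conforms.

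- After 21, 13, or 33, conforming gives $1/\phi-O(1)$, which exceeds the value of deviating for small $\phi$.
- After 34, 41, or 12, conforming gives at least $K$, while defecting gives at most $T-v<K$.
- After 22, the advantage is given by Eq. C.3 and is positive for small $\phi$.

The pair is thus a trap with $\pi_Y=v$. Each cycle contains exactly three rounds with outcome 1 or 4, and its expected length is at least $1/\ell$. Since $\ell\to0$ as $\phi\to0$, we have $\pi_X\to S+T-v$. ∎
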